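\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amssymb,amsmath,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\msub}[2]{{#1}\mathop{/\kern-3pt/}{#2}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\title{Parametric Roots with Codes of Logarithmic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Thom codes tell the real roots of a polynomial of degree $n$ apart by the
  signs of $n-1$ derivatives. We ask how many signs are needed if other
  polynomials in the root and the coefficients are allowed. We construct
  $O(\log n)$ integer polynomials of degree $n^{O(1)}$ that do this for all
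  non-zero real polynomials of degree at most $n$ at once. Their number is
  optimal up to a constant factor. In contrast, a code that determines the sign
  of the polynomial to the right of the root needs $n$ signs, which is the
  number used by Ko\v{s}ta and Sturm for virtual substitution.
\end{abstract}

\section{Introduction}
Algorithms over the reals have to name roots that they cannot write down. When
the coefficients depend on parameters, the standard tool is Thom's lemma: a real
root of $f$ is determined by the signs that the derivatives of $f$ take there.
Coste and Roy turned this into a data structure~\cite{CR}, on which several
quantifier elimination procedures rely~\cite{BPR,PR}.

Weispfenning proposed Thom codes as a way to extend virtual substitution to
higher degrees~\cite{W}, and Ko\v{s}ta and Sturm worked this out~\cite{KS}.
Their test points consist of a polynomial of degree at most $n$ and a sign
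sequence of length $n$, so that one atomic formula contributes up to $3^n-1$
test points. They single out this length, $n$ instead of Weispfenning's $n-1$,
as the main difference between the two approaches. The additional entry fixes
the sign of the polynomial next to the root.

How long does such a sequence have to be, if the derivatives may be replaced by
any polynomials in the root and the coefficients? Counting gives only a
logarithmic lower bound. The obvious attempt to meet it is to encode the
position of the root in binary. This fails, because recognizing the largest root
already takes $n-1$ signs. We are not aware of any earlier list of fewer than
$n-1$ polynomials that works for all coefficients. We prove the following:
\begin{enumerate}
\item For $n\ge2$ there are $25(\lfloor\log_2n\rfloor+1)$ integer polynomials
  whose signs distinguish the real roots of every non-zero real polynomial of
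  degree at most $n$. They also distinguish the intervals between the roots.
  Multiple roots and vanishing leading coefficients are allowed. The degrees are
  $n^{O(1)}$, and straight-line programs can be constructed in polynomial time.
\item At least $\log_2n$ signs are necessary. Codes that are linear in the
  coefficients need $n-1$ signs, and codes that determine the right sign in the
  sense of~\cite{KS} need $n$.
\item There are elimination sets with $n^{O(1)}$ test points per atomic formula,
  in which every root is described by a conjunction of $O(\log n)$ atoms.
\item In fixed dimension, the connected components of the sign conditions on
  polynomials with degree sum $n$ can be distinguished by the signs of
  $O(\log n)$ polynomials of degree $n^{O(1)}$.
\end{enumerate}

Section~\ref{SE:codes} defines encodings and proves the lower bounds. In
Section~\ref{SE:counts} we show that two points separated by a root differ in a
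weighted count of the complex roots. Section~\ref{SE:rational} approximates
these counts by rational functions. In Section~\ref{SE:short} we assemble the
code, and in Section~\ref{SE:apps} we apply it. Section~\ref{SE:relation}
compares our results with the literature, and Section~\ref{SE:practice} comments
on their practical limits.

\section{Codes for Parametric Roots}\label{SE:codes}
Throughout, $n\ge2$, and $f=a_nx^n+\dots+a_0$ is a real polynomial. For
$g\in\R[a_0,\dots,a_n,x]$ and $\xi\in\R$ we write $g(f,\xi)$ for the value of
$g$ at the coefficients of $f$ and at $x=\xi$. A list $G=(g_1,\dots,g_\ell)$ of
such polynomials assigns to $\xi$ the \emph{code}
\[
  (\sgn g_1(f,\xi),\dots,\sgn g_\ell(f,\xi))\in\{-1,0,1\}^\ell.
\]
We call $G$ a \emph{root encoding} if, for every $f\neq0$, distinct real roots
of $f$ have distinct codes. We call $G$ a \emph{cell encoding} if, for every
$f\ne0$, two points $\xi<\eta$ have distinct codes whenever $[\xi,\eta]$
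contains a root of $f$. Every cell encoding is a root encoding. By Thom's lemma,
$(f',\dots,f^{(n-1)})$ is a root encoding, and adding $f$ makes it a cell
encoding.

We call $g$ \emph{linear} if it is a linear form in $a_0,\dots,a_n$ over
$\R[x]$. The derivatives are linear. The \emph{right sign} at a root $\xi$ of
$f\ne0$ is the sign of $f(\xi+\varepsilon)$ for small $\varepsilon>0$.

\begin{theorem}[Lower Bounds]\label{TH:lower}
  Let $G$ be a list of length $\ell$.
  \begin{enumerate}[label=(\roman*)]
  \item If $G$ is a root encoding, then $\ell\ge\log_2n$.
  \item If $G$ is a root encoding by linear polynomials, then $\ell\ge n-1$. If
    it is a root encoding by non-empty products of linear polynomials, then
    $\ell\ge(n-1)/2$.
  \item If the right sign at a root is a function of its code, then $\ell\ge n$.
  \item If, among monic $f$ with $n$ distinct real roots, the code of a root
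    determines whether it is the largest one, then $\ell\ge n-1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) Let $f=\prod_{i=1}^n(x-t_i)$. For fixed $j$, by symmetry, either all or
  none of the $g_j(f,t_i)$ vanish identically in $t_1,\dots,t_n$. For generic
  $t_i$ only $2^\ell$ codes are therefore available.

  (ii) The polynomials with $f(0)=f(1)=0$ form a space of dimension $n-1$. In
  the first case, the $\ell$ linear equations $g_j(f,0)=g_j(f,1)$ must not have
  a non-zero solution in it. In the second case, the same holds for the $2\ell$
  equations saying that one chosen factor of each $g_j$ vanishes at $0$ and
  at~$1$.

  (iii) Let $V_i$ be the span of $x^i,\dots,x^n$, let $V_{n+1}=\{0\}$, and put
  $h_j=g_j(\cdot,0)$. Fix $i\in\{1,\dots,n\}$, and suppose that every $h_j$
  vanishing identically on $V_{i+1}$ also does so on $V_i$. Choose
  $f\in V_{i+1}$ at which all other $h_j$ are non-zero. For small
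  $\varepsilon>0$, the polynomials $f\pm\varepsilon x^i$ have the same code at
  $0$ but opposite right signs, which is impossible. So some $h_j$ vanishes
  identically on $V_{i+1}$ but not on $V_i$. Different $i$ require different
  $j$.

  (iv) Let $f=x\prod_{i=1}^{n-1}(x-t_i)$ and $h_j(t)=g_j(f,0)$. Let $D\ge2$ be
  an integer exceeding the degrees of the $h_j$, and put
  $t_i=\sigma_i\varepsilon^{D^i}$ with $\sigma\in\{\pm1\}^{n-1}$. For small
  $\varepsilon>0$, each non-zero $h_j$ is dominated by one of its terms, which
  does not depend on $\sigma$. Its sign is thus a constant times a character of
  the group $\{\pm1\}^{n-1}$. If $\ell<n-1$, these characters have a non-trivial
  common kernel. Then some $\sigma\ne(-1,\dots,-1)$ yields the same code as
  $(-1,\dots,-1)$, although $0$ is the largest root only for the latter.
\end{proof}

Thom's lemma shows that the first bound in (ii) is sharp, and
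\cite[Lemma~2]{KS} shows that (iii) is sharp. A short code must thus distinguish
the roots without telling their positions, and it cannot consist of products of
derivatives.

\section{Weighted Root Counts}\label{SE:counts}
Let $f\neq0$ have the complex roots $z_1,\dots,z_{\deg f}$, listed and counted
with multiplicity. For $\xi\in\R$ let $\rho_k(\xi)$ be the $k$-th smallest of
the distances $|\xi-z_i|$, where $\rho_k(\xi)=\infty$ for $k>\deg f$. Put
$J=\lfloor\log_2n\rfloor$. A \emph{level} is a number $k\in\{1,2,4,\dots,2^J\}$.
It is \emph{proper} at $\xi$ if $0<\rho_k(\xi)<\infty$. Our code will spend a
constant number of signs on each level $k$, and these describe the roots as seen
from $\xi$ at the scale $\rho_k(\xi)$.

Define $u(\xi,z)=\operatorname{Re}\bigl((\xi-z)/|\xi-z|\bigr)$ for $z\neq\xi$,
and $u(\xi,\xi)=0$. This function has values in $[-1,1]$ and is non-decreasing
in $\xi$, with derivative at most $1/|\xi-z|$ for $\xi\ne z$. For a weight
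$w:\left[0,\infty\right[\to[0,1]$ and a radius $r>0$ put
\[
  A_w(r)=\sum_iw\Bigl(\frac{|\xi-z_i|}r\Bigr),\qquad
  B_w(r)=\sum_iw\Bigl(\frac{|\xi-z_i|}r\Bigr)\,u(\xi,z_i).
\]

Our weights are built from the ramp $\chi(t)=\max(0,\min(1,2-t))$, which is $1$
for $t\le1$ and $0$ for $t\ge2$. Let $K=100n$ and
$h=\lceil\log_2(4K^{3J+4})\rceil$, and set
\[
  v(t)=1-\chi(K^3t),\qquad
  \psi(t)=\frac1{hK}\sum_{j=1}^{hK}\chi(2^{-h-j}t).
\]
The factor $v$ removes very close roots. The factor $\psi$ fades out distant
roots slowly: it is non-increasing, it equals $1$ on $[0,2^h]$, and telescoping
gives
\begin{equation}\label{EQ:slow}
  \psi(t)-\psi(2^ht)\le1/K.
\end{equation}
For a level $k$ proper at $\xi$, Table~\ref{TAB:counts} defines four counts.
Each has absolute value at most $n$.

\begin{table}[ht]
  \centering
  \begin{tabular}{lll}
    \hline
    count & definition & weight $w(t)$\\\hline
    $P_k(\xi)$ & $A_w(\rho_k(\xi))$ & $\chi(K^2(t-1)/3)$\\
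    $N_k(\xi)$ & $A_w(\rho_k(\xi))$ & $\chi(t/2)$\\
    $T_k(\xi)$ & $B_w(\rho_k(\xi))$ & $v(t)\chi(t/2)$\\
    $R_k(\xi)$ & $B_w(\rho_k(\xi))$ & $v(t)\psi(t)$\\\hline
  \end{tabular}
  \caption{The counts at level $k$}\label{TAB:counts}
\end{table}

For example, if the roots are $1,\dots,n$, then $R_2(i)=2i-n-1$ gives the
position of the root $i$. If the roots are $z_i=\pm10^i$ with arbitrary signs,
then $N_2(z_i)=i$ for $i\ge2$, which identifies $z_i$ without giving its
position.

The next lemma says that the relevant difference at level $k$ can be taken to be
of order $k$. This is why a constant number of binary digits per level will do.

\begin{lemma}\label{LE:sep}
  Let $\xi<\eta$, and let $f\ne0$ have a root in $[\xi,\eta]$. Then there is a
  level $k$ for which one of the following holds:
  \begin{enumerate}[label=(\alph*)]
  \item $k$ is proper at exactly one of $\xi$ and $\eta$.
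  \item $k$ is proper at both points, one of $P_k(\xi)$, $P_k(\eta)$ is at least
    $2k$, and the other one is at most $2k-1$.
  \item $k$ is proper at both points, and
    $0.4k\le|F_k(\eta)-F_k(\xi)|\le7k$ for some $F\in\{N,T,R\}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $d=\eta-\xi$. Call a root \emph{near} if its distance from $[\xi,\eta]$ is
  at most $Kd$. Let $m\ge1$ be the number of near roots, and let $\kappa$ be the
  level with $\kappa\le m<2\kappa$. Then
  \begin{equation}\label{EQ:upper}
    \rho_k(\xi),\ \rho_k(\eta)\le(K+1)d\qquad\text{for }k\le\kappa.
  \end{equation}
  If $|z-\xi|\le d/K$, then $\eta-z$ lies in the disc of radius $d/K$ around
  $d$. Hence
  \begin{equation}\label{EQ:angle}
    |z-\xi|\le d/K\quad\text{implies}\quad u(\eta,z)\ge1-1/K.
  \end{equation}
  Passing to $f(-x)$ exchanges the roles of $\xi$ and $\eta$. It preserves
  distances, $P$, and $N$, and it negates $u$, $T$, and $R$. We use this
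  symmetry freely.

  For $k=2^j$ put $\varepsilon_k=K^{-3(J+1-j)}$. Call $k$ \emph{wide} if both
  $\rho_k(\xi)$ and $\rho_k(\eta)$ are at least $\varepsilon_kd$. We distinguish
  two cases.

  \medskip\noindent\emph{Case 1: $\kappa$ is wide.}
  Let $\Delta_i=u(\eta,z_i)-u(\xi,z_i)\in[0,2]$, and let $\Delta$ be the sum of
  the $\Delta_i$ over the near roots. A root in $[\xi,\eta]$ contributes at
  least $1$, so $1\le\Delta<4\kappa$. Let $k$ be the least wide level with
  $\Delta\le4k$. Then $k\le\kappa$, and $k$ is proper at both points. Put
  \[
    v_i=v\Bigl(\frac{|\xi-z_i|}{\rho_k(\xi)}\Bigr),\quad
    v_i'=v\Bigl(\frac{|\eta-z_i|}{\rho_k(\eta)}\Bigr),\quad
    \Delta_i'=v_i'u(\eta,z_i)-v_iu(\xi,z_i),
  \]
  and let $\Delta'$ be the sum of the $\Delta_i'$ over the near roots.

  Suppose that $v_i<1$. Then $|\xi-z_i|<2K^{-3}\rho_k(\xi)$, which happens for
  fewer than $k$ indices. By~\eqref{EQ:upper} we get $|\xi-z_i|\le d/K$. The
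  same reasoning at $\eta$ shows that $v_i'=1$. Therefore
  $\Delta_i'\le\Delta_i+1$, and~\eqref{EQ:angle} yields
  \begin{equation}\label{EQ:term}
    \Delta_i'\ge1-v_iu(\xi,z_i)-\frac1K
    \ge\frac{1-u(\xi,z_i)}2-\frac1K\ge\frac{\Delta_i}2-\frac1K.
  \end{equation}
  The case $v_i'<1$ is symmetric, and otherwise $\Delta_i'=\Delta_i$. It follows
  that $\Delta'\le\Delta+2k\le6k$.

  We claim that $\Delta'\ge k/2-n/K$. If $k=1$ or $\Delta>2k$, then
  $\Delta\ge k$, and we sum the bounds $\Delta_i'\ge\Delta_i/2-1/K$. Otherwise
  the minimality of $k$ shows that $k/2$ is not wide, say
  \[
    \rho_{k/2}(\xi)<\varepsilon_{k/2}d=K^{-3}\varepsilon_kd\le K^{-3}\rho_k(\xi).
  \]
  Then $v_i=0$ for at least $k/2$ near roots. By~\eqref{EQ:term} these have
  $\Delta_i'\ge1-1/K$, while all others have $\Delta_i'\ge-1/K$. This proves the
  claim.

  It remains to account for the factor $\psi$ in $R_k$. For a near root, its
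  argument is at most $(K+1)/\varepsilon_1\le2^h$ at both points. So the near
  roots contribute exactly $\Delta'$ to $R_k(\eta)-R_k(\xi)$. Any other root has
  $v_i=v_i'=1$ and $\Delta_i\le1/K$, and its two arguments of $\psi$ differ by a
  factor of at most $\frac{K+1}K\cdot\frac{K+1}{\varepsilon_1}\le2^h$.
  By~\eqref{EQ:slow} it contributes at most $2/K$ in absolute value. As
  $n/K=0.01$, we obtain
  \[
    k/2-0.03\le R_k(\eta)-R_k(\xi)\le6k+0.02,
  \]
  and (c) holds.

  \medskip\noindent\emph{Case 2: $\kappa$ is not wide.}
  We may assume that $\rho_\kappa(\xi)<\varepsilon_\kappa d\le K^{-3}d$. Let $C$
  be the collection of roots with $|z_i-\xi|\le K^{-2}d$, so that
  $|C|\ge\kappa$. Let $b$ be the number of roots with
  $|z_i-\eta|<(1-K^{-2})d$. These are near and do not belong to $C$, so
  $b\le m-\kappa<\kappa$. Let $k_0\le\kappa$ be the least level exceeding $b$.
  Then
  \begin{equation}\label{EQ:plateau}
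    (1-K^{-2})d\le\rho_k(\eta)\le(1+K^{-2})d\qquad\text{for }k_0\le k\le\kappa.
  \end{equation}
  These levels are proper at $\eta$. We may assume that they are proper at
  $\xi$, since otherwise (a) holds.

  Any two radii in~\eqref{EQ:plateau} have ratio at most $1+3K^{-2}$. Hence
  $P_k(\eta)\ge2k$ for the levels $k_0\le k<\kappa$. If
  $\rho_{2k}(\xi)\ge(1+6K^{-2})\rho_k(\xi)$ for one of them, then
  $P_k(\xi)\le2k-1$, and (b) holds. Otherwise
  $\ln(\rho_\kappa/\rho_k)\le6JK^{-2}$ at both points for $k_0\le k\le\kappa$.
  The weights of $N$ and $T$ are $2$-Lipschitz as functions of $\ln t$. So at
  both points we have
  \begin{equation}\label{EQ:const}
    |F_k-F_\kappa|\le12nJK^{-2}\le0.01
    \qquad\text{for }F\in\{N,T\},\ k_0\le k\le\kappa.
  \end{equation}

  We now compare the two points at level $\kappa$. In $N_\kappa(\xi)$ only roots
  in $C$ have non-zero weight. In $N_\kappa(\eta)$ only near roots have non-zero
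  weight, and the roots in $C$ and the $b$ roots above have weight $1$. Thus the
  differences of both $N_\kappa$ and $T_\kappa$ are at most $2m<4\kappa$ in
  absolute value. If $b\ge1$, then
  \[
    N_\kappa(\eta)-N_\kappa(\xi)\ge b\ge k_0/2.
  \]
  If $b=0$, then $k_0=1$, and a root $z\in[\xi,\eta]$ belongs to $C$ and has
  $u(\xi,z)\le0$. Every root contributes between $0$ and $2$ to
  $N_\kappa+T_\kappa$. Using~\eqref{EQ:angle} at $\eta$, we find
  \[
    (N_\kappa+T_\kappa)(\xi)\le2|C|-1,\qquad
    (N_\kappa+T_\kappa)(\eta)\ge2|C|-0.01.
  \]
  In either case there is $F\in\{N,T\}$ such that
  $\Delta=|F_\kappa(\eta)-F_\kappa(\xi)|$ satisfies
  $0.49k_0\le\Delta\le4\kappa$. Let $k$ be the least level with $k\ge k_0$ and
  $\Delta\le4k$. Then $k\le\kappa$, and $\Delta\ge0.49k$ because $k=k_0$ or
  $\Delta>2k$. Now~\eqref{EQ:const} gives (c).
\end{proof}

\section{Rational Approximation of the Counts}\label{SE:rational}
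Write $f(\xi+t)=c(t)=c_0+c_1t+\dots+c_nt^n$. The roots of $c$ are
$\zeta_i=z_i-\xi$. All quantities of the previous section depend only on the
\emph{Taylor vector} $c=(c_0,\dots,c_n)\neq0$, and we drop $\xi$ from the
notation. A level $k$ is proper exactly on the set
\[
  U_k=\{\,c\in\R^{n+1}\mid b_-b_+>0\,\},\qquad
  b_-=\sum_{l<k}c_l^2,\quad b_+=\sum_{l\ge k}c_l^2.
\]
A function on $U_k$ is \emph{regular} if it is a quotient of polynomials in
$\Z[c_0,\dots,c_n]$ whose denominator is positive on $U_k$. Regular functions
are closed under sums, products, and division by positive regular functions. We
are going to approximate the counts uniformly on all of $U_k$.

Put $L=K^2+(K+1)h+1$. Each weight in Table~\ref{TAB:counts} is $L$-Lipschitz in
$\ln t$, is constant on $[0,2^{-L}]$, and vanishes for $t\ge2^L$. The weights of
$T$ and $R$ vanish at $0$. We fix
\[
  \delta=\frac1{10^4n^2L},\qquad\theta=1+\delta,\qquad M_0=\delta^{-3}.
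\]
Since $(1+y)^{1/y}\ge2$ for $0<y\le1$, every $M\ge M_0$ satisfies
\begin{equation}\label{EQ:tiny}
  4^n\theta^{1-M}\le4^n\Bigl(1+\frac\delta{2n}\Bigr)^{1-M}
  \le2^{2n-1/\delta}\le\delta^5.
\end{equation}

For an integer $M\ge1$ define $e_0,\dots,e_n\in\Z[c_0,\dots,c_n]$ by
\[
  \prod_{\omega^M=1}c(\omega t)=\sum_{j=0}^ne_jt^{Mj}.
\]
Let $\dot e_j=\sum_{l<n}(l+1)c_{l+1}\,\partial e_j/\partial c_l$ be the
derivative of $e_j$ with respect to $\xi$. For $r>0$ and $1\le l\le n$ put
\[
  H_l(r)=\frac{\sum_{j\ge l}e_j^2r^{2Mj}}{\sum_je_j^2r^{2Mj}},\qquad
  D(r)=\frac{\sum_je_j\dot e_jr^{2Mj}}{M\sum_je_j^2r^{2Mj}}.
\]

\begin{lemma}\label{LE:graeffe}
  \leavevmode
  \begin{enumerate}[label=(\roman*)]
  \item $H_l(r)\le4^n(r/\rho_l)^{2M}$ and $1-H_l(r)\le4^n(\rho_l/r)^{2M}$.
  \item For $M\ge M_0$ we have $rD(r)=\sum_i\beta_i(r)$ with complex numbers
    $\beta_i(r)$ of modulus at most $n$. If $|\zeta_i|\le r/\theta$, then
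    $|\beta_i(r)|\le\delta^5$. If $|\zeta_i|\ge\theta r$, then
    $|\beta_i(r)+r/\zeta_i|\le\delta^5$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $p_j=e_jr^{Mj}$ and $\alpha_i=(\zeta_i/r)^M$. Then
  $E(y)=\sum_jp_jy^j=\Gamma\prod_i(y-\alpha_i)$, where $\Gamma\ne0$ does not
  depend on $\xi$. We use the standard Hermitian product of coefficient vectors.

  (i) Landau's inequality~\cite[Section~10.1]{BPR} states that $\|E\|\ge\mu$,
  where $\mu=|\Gamma|\prod_i\max(1,|\alpha_i|)$. The coefficient $p_j$ is a sum
  of terms indexed by the sets $I$ of $j$ root indices, and the term for $I$ has
  modulus
  \[
    \mu\prod_{i\in I}\min(1,|\alpha_i|^{-1})\prod_{i\notin I}\min(1,|\alpha_i|).
  \]
  If $l>\deg f$, then $H_l=0$ and $\rho_l=\infty$, and there is nothing to show.
  Otherwise, if $j\ge l$, some $i\in I$ has $|\zeta_i|\ge\rho_l$, and the
  modulus is at most $\mu(r/\rho_l)^M$. If $j<l$, some $i\notin I$ has
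  $|\zeta_i|\le\rho_l$, and the modulus is at most $\mu(\rho_l/r)^M$. There are
  at most $2^n$ sets $I$ in total, which gives both bounds.

  (ii) Let $E_i=E/(y-\alpha_i)$. Since $\dot\zeta_i=-1$, we have
  $\dot E=\frac Mr\sum_i(\zeta_i/r)^{M-1}E_i$. The identity thus holds with
  \[
    \beta_i(r)=(\zeta_i/r)^{M-1}\,\langle E_i,E\rangle/\|E\|^2.
  \]
  For $j<n$, the $j$-th coefficient of $E_i$ is
  $\sum_{s=1}^n\alpha_i^{s-1}p_{j+s}$. If $\alpha_i\ne0$, it also equals
  $-\sum_{s=0}^{n-1}\alpha_i^{-s-1}p_{j-s}$. Hence
  $\|E_i\|\le n\|E\|/\max(1,|\alpha_i|)$, and $|\beta_i(r)|\le n$.

  For $|\alpha_i|\ne1$, Parseval's identity shows that $\beta_i(r)$ is the mean
  of $(\zeta_i/r)^{M-1}/(y-\alpha_i)$ over $|y|=1$ with respect to the
  probability density $|E(y)|^2/\|E\|^2$. If $|\zeta_i|\le r/\theta$, this
  function is bounded by $2\theta^{1-M}$. If $|\zeta_i|\ge\theta r$, adding
  $r/\zeta_i$ to it gives $(r/\zeta_i)\,y/(y-\alpha_i)$, which is bounded by
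  $2\theta^{-M}$. We conclude by~\eqref{EQ:tiny}.
\end{proof}

We first approximate the counts for a given radius. Let $M\ge M_0$, let $w$ be a
weight from Table~\ref{TAB:counts}, and put $W(t)=tw(t)$. Define
\begin{align*}
  \tilde A_w(r)&=\sum_{|s|\le L/\delta}\bigl(w(\theta^s)-w(\theta^{s+1})\bigr)
    \sum_{l=1}^nH_l(\theta^sr),\\
  \tilde B_w(r)&=\sum_{|s|\le L/\delta}\bigl(W(\theta^s)-W(\theta^{s-1})\bigr)
    D(\theta^sr),\\
  \tilde C_w(r)&=\delta\sum_{s=1}^{(n+1)/\delta}
    \frac{(r\tilde B_w(r))^{2M}}{(r\tilde B_w(r))^{2M}+(s\delta)^{2M}}.
\end{align*}
These are rational functions of $c$ and $r^{2M}$, whose denominators are
positive for $c\ne0$ and $r>0$.

\begin{lemma}\label{LE:radius}
  We have $|\tilde A_w(r)-A_w(r)|\le10^{-3}$. If $w(0)=0$, then also
  $|r\tilde B_w(r)-B_w(r)|\le10^{-3}$ and
  $\bigl|\tilde C_w(r)-|B_w(r)|\bigr|\le10^{-3}$.
\end{lemma}
\begin{proof}
  Since $\theta^{L/\delta}\ge2^L$, the coefficients in $\tilde A_w$ would vanish
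  for $|s|>L/\delta$. The same holds for $\tilde B_w$ if $w(0)=0$. Note also
  that $(2L/\delta+1)\delta^5\le1$.

  The coefficients in $\tilde A_w$ are bounded by $L\delta$. Fix $l$, put
  $t=\rho_l/r$, and replace $H_l(\theta^sr)$ by $1$ if $\theta^s\ge t$ and by
  $0$ otherwise. By Lemma~\ref{LE:graeffe}(i) and~\eqref{EQ:tiny}, each change
  is at most $\delta^5$, except for at most two values of $s$, where it is at
  most $1$. The new sum over $s$ telescopes. It is $0$ for $t=\infty$ and $w(0)$
  for $t=0$. Otherwise it is $w(\theta^s)$ for the least $s$ with
  $\theta^s\ge t$, which is within $L\delta$ of $w(t)$. The total error is at
  most $4nL\delta\le10^{-3}$.

  Next, $r\tilde B_w(r)=\sum_i\sum_s\gamma_s\beta_i(\theta^sr)$, where
  $\gamma_s=w(\theta^s)-\theta^{-1}w(\theta^{s-1})$ is bounded by $2L\delta$.
  Fix $i$, put $t=|\zeta_i|/r$, and replace $\beta_i(\theta^sr)$ by
  $-\theta^sr/\zeta_i$ if $\theta^s\le t$ and by $0$ otherwise. By
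  Lemma~\ref{LE:graeffe}(ii), each change is at most $\delta^5$, except for at
  most two values of $s$, where it is at most $n+1$. The new sum over $s$ is $0$
  for $t=0$. Otherwise it is $-(r/\zeta_i)W(\theta^s)$ for the greatest $s$ with
  $\theta^s\le t$. Its real part is $u(\xi,z_i)\,w(\theta^s)\,\theta^s/t$, which
  is within $2L\delta$ of $u(\xi,z_i)w(t)$. The total error is at most
  $2nL\delta(2n+4)\le8\cdot10^{-4}$.

  Finally let $y=|r\tilde B_w(r)|\le n+1$. By~\eqref{EQ:tiny}, the $s$-th
  fraction in $\tilde C_w$ is within $\delta^5$ of $1$ if $s\delta\le y-\delta$,
  and within $\delta^5$ of $0$ if $s\delta\ge y+\delta$. At most two values of
  $s$ remain, so $|\tilde C_w(r)-y|\le4\delta$.
\end{proof}

We cannot substitute $r=\rho_k$, which is not a rational function of $c$.
Instead we average over a list of candidate radii. Fix a level $k$. On $U_k$ put
$b=b_-+b_+$ and $\tau=b\,(b_-b_+/b^2)^n>0$. For integer triples $\nu=(i,j,s)$
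with $0\le i<k\le j\le n$ and $|s|\le2n^2/\delta$ define
\[
  r_\nu=\theta^s\Bigl(\frac{c_i^2+\tau}{c_j^2+\tau}\Bigr)^{1/(2(j-i))}.
\]
There are at most $\delta^{-3}$ such triples.

\begin{lemma}\label{LE:candidate}
  For every $c\in U_k$ there is $\nu$ with
  $\rho_k/\theta\le r_\nu\le\theta\rho_k$.
\end{lemma}
\begin{proof}
  By continuity there is $r>0$ with
  $\max_{l<k}|c_l|r^l=\max_{l\ge k}|c_l|r^l$. Let these maxima be attained at
  $i$ and $j$, respectively. For $M=1$ we have $e_l=c_l$, so both $H_k(r)$ and
  $1-H_k(r)$ are at least $1/(n+1)$. By Lemma~\ref{LE:graeffe}(i), $r^2$ and
  $\rho_k^2$ differ by a factor of at most $(n+1)4^n\le2^{3n}$.

  We claim that $\tau\le n^n\min(c_i^2,c_j^2)$. If $r\le1$, then
  $|c_l|\le r|c_j|$ for $l<k$, so $b_-\le nr^2c_j^2$. Using $b\ge c_j^2$ and
  $c_i^2=r^{2(j-i)}c_j^2$, we obtain
  \[
    \tau\le b_-^n/b^{n-1}\le n^nr^{2n}c_j^2\le n^nc_i^2\le n^nc_j^2.
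  \]
  If $r\ge1$, the same argument applies to $b_+\le nr^{-2}c_i^2$.

  It follows that $r_{(i,j,0)}^2$ and $r^2$ differ by a factor of at most
  $1+n^n\le2^{n^2}$. So $r_{(i,j,0)}$ and $\rho_k$ differ by a factor of at most
  $2^{2n^2}\le\theta^{2n^2/\delta}$, and a suitable $s$ exists.
\end{proof}

\begin{proposition}[Regular Approximation]\label{PR:approx}
  For every level $k$ there are regular functions $\hat F_k$ for
  $F\in\{P,N,T,R\}$ and $\check F_k$ for $F\in\{T,R\}$ such that on all of $U_k$
  \[
    \bigl|\hat F_k-|F_k|\bigr|\le0.01,\qquad|\rho_k\check F_k-F_k|\le0.01.
  \]
  Their numerators and denominators have degree $n^{O(1)}$, and division-free
  straight-line programs for them can be constructed in time $n^{O(1)}$.
\end{proposition}
\begin{proof}
  In all expressions belonging to $\nu=(i,j,s)$ we take $M=(j-i)M_0$. Then
  $r_\nu^{2M}$ is regular and positive. Hence $\tilde A_w(r_\nu)$,
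  $\tilde B_w(r_\nu)$, $\tilde C_w(r_\nu)$, and
  \[
    \lambda_\nu=H_k(\theta^2r_\nu)\bigl(1-H_k(\theta^{-2}r_\nu)\bigr)\ge0
  \]
  are regular. Lemmas~\ref{LE:graeffe}(i) and~\ref{LE:candidate} give
  $\lambda=\sum_\nu\lambda_\nu\ge(1-\delta^5)^2\ge1/2$. Let $w$ be the weight of
  $F$. We define $\hat F_k=\lambda^{-1}\sum_\nu\lambda_\nu\tilde A_w(r_\nu)$ for
  $F\in\{P,N\}$, and for $F\in\{T,R\}$ we define
  \[
    \hat F_k=\frac1\lambda\sum_\nu\lambda_\nu\tilde C_w(r_\nu),\qquad
    \check F_k=\frac1\lambda\sum_\nu\lambda_\nu\tilde B_w(r_\nu).
  \]

  We bound the error of each averaged term, which for $\rho_k\check F_k$ is
  $\rho_k\tilde B_w(r_\nu)$. Let $y_\nu=\max(r_\nu/\rho_k,\rho_k/r_\nu)$.
  Suppose that $y_\nu<\theta^3$. Changing the radius from $r_\nu$ to $\rho_k$
  changes $A_w$ and $B_w$ by at most $3nL\delta$. Replacing the factor $r_\nu$
  in $r_\nu\tilde B_w(r_\nu)$ by $\rho_k$ costs at most $4\delta(n+1)$. By
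  Lemma~\ref{LE:radius} the error is at most $0.002$.

  Suppose that $y_\nu\ge\theta^3$. Then the error is at most $3ny_\nu$, while
  Lemma~\ref{LE:graeffe}(i) and~\eqref{EQ:tiny} give
  \[
    \lambda_\nu y_\nu\le4^n(\theta^2/y_\nu)^{2M}y_\nu\le4^n\theta^{3-2M}
    \le\delta^5.
  \]
  All these terms together add at most $6n\delta^2\le0.001$ to the error of the
  average. This proves both inequalities.

  The numbers $1/\delta$ and $M$ are $n^{O(1)}$. The $e_j$ have degree $M$. They
  are the coefficients in $y$ of the determinant of multiplication by $c(t)$
  modulo $t^M-y$. Hence they and their derivatives have division-free programs
  constructible in polynomial time~\cite{Berkowitz}. Our functions arise from
  the $c_l$, $e_j$, $\dot e_j$, and rational constants of polynomial bit length
  in a bounded number of rounds. Each round forms quotients, or sums and
  products with polynomially many operands. Carrying numerators and denominators
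  separately gives the remaining assertions.
\end{proof}

\section{Short Codes}\label{SE:short}
It remains to read off a few digits of each count. For a level $k$ and
$0\le i\le6$ let
\[
  \pi_{k,i}(y)=\prod_s(y-s),
\]
where $s$ runs over the integer multiples of $2^ik/8$ in $[-1,n+1]$.

\begin{lemma}\label{LE:digits}
  Let $y$, $y'\in[-1,n+1]$ with $k/8\le y'-y<8k$. Then some $\pi_{k,i}$ has
  different signs at $y$ and $y'$.
\end{lemma}
\begin{proof}
  The interval $[y,y']$ contains a multiple of $k/8$. Take the largest $i\le6$
  for which it contains a multiple of $2^ik/8$. There is only one such multiple.
  For $i=6$ this follows from $y'-y<8k$. For $i<6$, one of two consecutive
  multiples would be a multiple of $2^{i+1}k/8$. So $\pi_{k,i}$ has exactly one
  root in $[y,y']$, and that root is simple.
\end{proof}

Let $G_n$ be the list that contains, for every level $k$, the following $25$
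polynomials:
\begin{enumerate}
\item the polynomial $b_-b_+$ defining $U_k$,
\item the numerator of $\hat P_k-(2k-\frac12)$,
\item the numerators of $\check T_k$ and $\check R_k$,
\item the numerators of $\pi_{k,i}(\hat F_k)$ for $F\in\{N,T,R\}$ and
  $0\le i\le6$.
\end{enumerate}
Substituting $c_l=\sum_{j\ge l}\binom jla_jx^{j-l}$ turns them into elements of
$\Z[a_0,\dots,a_n,x]$.

\begin{theorem}[Logarithmic Thom Lemma]\label{TH:main}
  For every $n\ge2$, the list $G_n$ is a cell encoding of length
  $25(\lfloor\log_2n\rfloor+1)$. Its members have degree $n^{O(1)}$, and
  division-free straight-line programs for them can be constructed in time
  $n^{O(1)}$. Consequently, the least length of a root encoding is
  $\Theta(\log n)$.
\end{theorem}
\begin{proof}
  Let $f\ne0$ have a root in $[\xi,\eta]$, where $\xi<\eta$, and choose $k$ by
  Lemma~\ref{LE:sep}. In case (a), $b_-b_+$ is positive at one point and zero at
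  the other. In the remaining cases both Taylor vectors lie in $U_k$, where
  every regular function has the sign of its numerator. In case (b),
  $\hat P_k-(2k-\frac12)$ has opposite signs at the two points.

  Consider case (c). Assume first that $|F_k(\xi)|$ and $|F_k(\eta)|$ differ by
  at least $0.2k$. Then the two values of $\hat F_k$ lie in $[-1,n+1]$, and
  their distance lies in $[0.18k,7.02k]$. So Lemma~\ref{LE:digits} applies.

  Now assume that they differ by less than $0.2k$. Since
  $|F_k(\eta)-F_k(\xi)|\ge0.4k$, the two values of $F_k$ have opposite signs,
  and both exceed $0.1k$ in absolute value. In particular $F\in\{T,R\}$. As
  $\rho_k>0$, Proposition~\ref{PR:approx} shows that $\check F_k$ has opposite
  signs at the two points.

  The degree and time bounds follow from Proposition~\ref{PR:approx}. The
  matching lower bound is Theorem~\ref{TH:lower}(i).
\end{proof}

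For each $n$, the statement that $G_n$ is a cell encoding is a first-order
sentence. It therefore holds over every real closed field.

\section{Elimination Sets and Separating Families}\label{SE:apps}
Let $\varphi$ be an $\land$-$\lor$-combination of atoms
$p_i\mathrel{\varrho_i}0$, where $p_i\in\Z[y_1,\dots,y_m][x]$ has degree at most
$n$ in $x$. Write $G_n=(g_1,\dots,g_\ell)$. For $p=a_nx^n+\dots+a_0$ and
$\overline s\in\{-1,0,1\}^\ell$ consider the conjunction of $\ell+2$ atoms
\[
  \vartheta_{p,\overline s}:\quad
  \sum_ja_j^2>0\ \land\ p=0\ \land\ \bigwedge_{j=1}^\ell\sgn g_j(p,x)=s_j.
\]
Following~\cite{KS}, let $(q\mathrel\varrho0)[\msub x{(p,\overline s)}]$ be a
quantifier-free equivalent of
$\exists x(\vartheta_{p,\overline s}\land q\mathrel\varrho0)$, and extend this
to formulas atom by atom.

Whether an atom holds immediately to the right of $x$ is expressed by an
$\land$-$\lor$-combination of sign conditions on its polynomial and the
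derivatives~\cite{W}. Replacing all atoms of $\varphi$ in this way gives a
formula $\varphi^+$. We define $\varphi[\msub x{(p,\overline s)+\varepsilon}]$
as $\varphi^+[\msub x{(p,\overline s)}]$. As usual,
$\varphi[\msub x{-\infty}]$ expresses that $\varphi$ holds for all sufficiently
negative $x$.

\begin{proposition}[Elimination Sets from Short Codes]
  Let $E$ consist of $-\infty$ and all terms $(p_i,\overline s)$ and
  $(p_i,\overline s)+\varepsilon$. Each atom contributes at most
  $2\cdot3^\ell=n^{O(1)}$ terms, independently of $m$, and
  \[
    \R\models\exists x\varphi\longleftrightarrow
    \bigvee_{e\in E}\varphi[\msub xe].
  \]
\end{proposition}
\begin{proof}
  Fix the parameters. By Theorem~\ref{TH:main}, $\vartheta_{p,\overline s}$ has
  at most one solution. If it has none, then all substituted atoms are false,
  and so are both substituted formulas. If it has the solution $\xi$, these
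  formulas are equivalent to $\varphi(\xi)$ and $\varphi^+(\xi)$. Hence every
  disjunct implies $\exists x\varphi$.

  Conversely, let $\varphi$ have a non-empty solution set. If that set is
  unbounded below, then $\varphi[\msub x{-\infty}]$ holds. Otherwise its infimum
  $\xi$ is a root of some non-zero $p_i$, and $\varphi(\xi)$ or $\varphi^+(\xi)$
  holds. Take for $\overline s$ the code of $\xi$.
\end{proof}

Because the degrees in Theorem~\ref{TH:main} are polynomial, it can be iterated
over any fixed number of variables.

\begin{theorem}[Short Separating Families]\label{TH:family}
  For every $d$ there is a constant $C_d$ with the following property. Let
  $\mathcal F\subset\R[x_1,\dots,x_d]$ consist of non-constant polynomials whose
  degrees sum to at most $n$, where $n\ge2$. Then there are at most $C_d\log n$
  polynomials of degree at most $n^{C_d}$ such that any two points at which they
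  have the same signs lie in one connected set on which $\mathcal F$ is
  sign-invariant.
\end{theorem}
\begin{proof}
  We use induction on $d$, the case $d=0$ being trivial. After a linear change
  of coordinates, the product $p$ of $\mathcal F$ has a non-zero constant
  leading coefficient in $x_d$. Let $\mathcal G$ consist of the polynomials
  $g(p,x_d)$ for $g\in G_n$.

  Collins's projection theorem~\cite{Collins},~\cite[Theorem~5.16]{BPR} yields
  $\mathcal F'\subset\R[x_1,\dots,x_{d-1}]$ with degree sum $n^{O(1)}$ and the
  following property. Over each connected component $S$ of a sign condition on
  $\mathcal F'$, the cylinder $S\times\R$ splits into graphs of continuous
  functions on $S$ and the bands they delimit, and $\mathcal F\cup\mathcal G$ is
  sign-invariant on each piece. Let $\mathcal G'$ be the family that the
  induction hypothesis provides for $\mathcal F'$. Then
  $\mathcal G\cup\mathcal G'$ has the required size and degrees.

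  Let this family have the same signs at $(a,\xi)$ and $(b,\eta)$. Then $a$ and
  $b$ lie in one component $S$. The piece $Z$ containing $(a,\xi)$ is connected
  and contains a point $(b,\xi')$. The numbers $\xi'$ and $\eta$ have the same
  code with respect to $p(b,\cdot)\ne0$. So they are equal, or $p$ has no zero
  on the closed segment from $(b,\xi')$ to $(b,\eta)$. The union of $Z$ and that
  segment is the desired set.
\end{proof}

A family of $n$ parallel hyperplanes shows that the order $\log n$ is optimal.

\section{Relation to Other Work}\label{SE:relation}
Logarithmically many signs are familiar from settings in which the tests may
depend on the polynomial. Sign determination, which goes back to Ben-Or, Kozen,
and Reif~\cite{BKR}, needs only products of $O(\log n)$ derivatives. Which
products are relevant varies with the coefficients, and the parametric version
of Perrucci and Roy includes all $n^{O(\log n)}$ of them~\cite{PR}. Similarly,
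$\lceil\log_2n\rceil$ suitably chosen derivative signs isolate some member of
any non-empty set of real roots~\cite[Section~2.6]{Meiburg}.

The closest construction we know is that of Meiburg~\cite[Section~3.3]{Meiburg}.
It labels the real roots of a given squarefree integer polynomial by a signed
count of all complex roots. It approximates that count by a rational function
and reads the $\lceil\log_2n\rceil$ bits of the label from signs. Our $R_k$ is a
count of the same kind, and we also read digits from signs. However, if all
roots are real, Meiburg's label is the position of the root. By
Theorem~\ref{TH:lower}(iv), no list of fewer than $n-1$ polynomials computes it
for all coefficients. What is new here is a single short list for all
polynomials, including those with arbitrarily tight and deeply nested root
clusters. Lemma~\ref{LE:sep} is the step that makes this possible.

Roots can also be named by an index, as with virtual roots~\cite{GLM} or the
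root specifications in Ko\v{s}ta's thesis~\cite{Kosta}. Such names are short,
but they are not given as short conjunctions of sign conditions.

Br\"ocker's theory bounds the number of polynomials needed to describe a
semialgebraic set in terms of the dimension alone~\cite{ABR,Broecker}. Applied
to the binary digits of an index, it gives Theorem~\ref{TH:family} without the
degree bound. It also gives codes of length $O(\log n)$ for any fixed number of
parameters, with a constant depending on that number. The generic polynomial has
$n+1$ parameters, and Theorem~\ref{TH:lower}(iv) rules out this approach for it.
The proof of that part is the standard orthant argument of the same theory.

The tools of Section~\ref{SE:rational} are Graeffe's root powering and Newton
polygon estimates for root moduli, as in Ostrowski's work~\cite{Ostrowski}. The
idea of spending a constant number of bits on each doubling of the cluster size
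is inspired by heavy path labelings of trees~\cite{AGKR}.

\section{Towards Practical Computations}\label{SE:practice}
Our upper bounds are asymptotic. The list $G_n$ is shorter than Thom's only for
$n\ge202$, and we have not tried to optimize its degrees. They exceed $n$ by
far, so that an external elimination algorithm as used in~\cite{KS} would
receive fewer but much larger atoms. Moreover, the reduction to lower bounds
in~\cite[Section~4]{KS} uses the right sign, which by
Theorem~\ref{TH:lower}(iii) no shorter code determines. For the small degrees
of current implementations, our construction does not compete with Thom codes.

Two questions remain open. The first is the exact least length of a root
encoding, in particular the smallest $n$ for which it is less than $n-1$. The
second is whether codes of logarithmic length can be chosen so that, as with
Thom codes, the order of two roots can be read from their codes.

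\end{document}
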